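\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\first}{\operatorname{first}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\midp}{\operatorname{mid}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf The Amortized Cost of Dynamically Coloring\\ Bounded-Degree Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that maintains an explicit $3$-coloring of an $n$-node forest of maximum degree $\Delta$ under edge insertions and deletions, in $\Delta^{O(\log^* n)}$ amortized time per update. We also prove that for every constant $k$ there is a constant $\Delta$ for which $k$-coloring requires $\Omega(2^{\log^* n})$ amortized recolorings, even if all updates are known in advance. Hence, for any constant $k\ge3$ and any sufficiently large constant degree bound, the amortized cost is $2^{\Theta(\log^* n)}$.

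Both bounds also hold for maintaining an orientation of constant out-degree. In particular, constant out-degree cannot be combined with a constant amortized number of edge flips, even on forests. For graphs of arboricity $\alpha$ and arbitrary degrees, we show that the algorithm of Brodal and Fagerberg [WADS'99] maintains out-degree $\alpha\cdot\gamma(n)$ with $\gamma(n)$ amortized flips, where $\gamma(n)=2^{2^{O(\log^* n)}}$.
\end{abstract}

\section{Introduction}

Coloring a forest with three colors is a basic symmetry-breaking problem in which partial solutions need not be extendable. In the \textsf{LOCAL} model it takes $\Theta(\log n)$ rounds, even for bounded degrees \cite{Lin92,BE10}. Grunau, Latypov, Maus, Pai and Uitto \cite{GLMPU23} solved it in $O(\log\log n)$ rounds of low-space massively parallel computation. They compute a \emph{strict $H$-decomposition}, under which the color of a node depends only on one path of logarithmic length.

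We study the opposite direction of this dependence: when one edge of the forest changes, how many colors have to change? The $\Theta(\log n)$ layers of an $H$-decomposition suggest a logarithmic answer. For bounded degrees, the amortized answer is much smaller, but it is not constant.

\begin{theorem}\label{thm:color}
There is a deterministic algorithm that maintains an explicit $3$-coloring of a fully dynamic $n$-node forest of maximum degree at most $\Delta$ in $\Delta^{O(\log^* n)}$ amortized time per update.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every constant $k\ge2$ there is a constant $\Delta=O(k^7)$ such that the following holds for all sufficiently large $n$. There is an update sequence on $n$-node forests of maximum degree at most $\Delta$ on which
\begin{enumerate}
\item every sequence of proper $k$-colorings makes $\Omega(2^{\log^* n})$ recolorings per update, and
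\item every sequence of orientations of out-degree at most $k$ makes $\Omega(2^{\log^* n})$ flips per update,
\end{enumerate}
both on average. The sequence starts and ends with no edges, so it can be repeated.
\end{theorem}

For constant $\Delta$ the two bounds match up to the constant in the exponent. The lower bound uses no conjecture and applies to randomized and offline algorithms. Some degree restriction is necessary in Theorem~\ref{thm:color}. Barba et al.\ \cite{BCK19} showed that $k$-coloring forests of unbounded degree requires $\Omega(n^{2/(k(k-1))})$ amortized recolorings.

\subsection{The Dynamic Model and Earlier Bounds}

A fully dynamic graph has a fixed set of $n$ nodes and initially no edges. Each \emph{update} inserts or deletes one edge. Bounds on the degree and the arboricity are known to the algorithm and hold at all times. A coloring is \emph{explicit} if the color of every node is stored after every update, so the update time also bounds the number of recolorings. We do not count the $O(n)$ time for initialization.

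\paragraph{Dynamic Orientations.} Brodal and Fagerberg \cite{BF99} maintain out-degree $O(\alpha)$ in graphs of arboricity $\alpha$ with $O(\log n)$ amortized flips. Kowalik \cite{Kow07} showed that $O(1)$ amortized flips suffice for out-degree $O(\alpha\log n)$. He, Tang and Zeh \cite{HTZ14} interpolated between these bounds. For constant $\alpha$ they can make both quantities $O(\sqrt{\log n})$. These works leave open whether both can be constant. Theorem~\ref{thm:lower} shows that they cannot.

\paragraph{Dynamic Colorings.} On bounded-degree forests, one can run a local color reduction on top of the orientation of \cite{BF99}. This gives a number of colors independent of $\Delta$ with $O(\log n)$ amortized recolorings. We are not aware of a better earlier bound for this problem, or of a superconstant amortized lower bound for $k\ge3$.

\subsection{Our Technical Contribution}

In place of an $H$-decomposition we maintain a \emph{fractional orientation}. Every edge is split between its two endpoints, and the \emph{load} of a node is the sum of its shares. A graph is \emph{$\rho$-sparse} if every node set $S$ spans at most $\rho|S|$ edges. Graphs of arboricity $\alpha$ are $\alpha$-sparse.

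\begin{theorem}\label{thm:frac}
Let $0<\eps\le1$. In a fully dynamic $\rho$-sparse graph of maximum degree at most $\Delta$, a fractional orientation with all loads at most $\rho+\eps$ can be maintained deterministically in $(\Delta/\eps)^{O(\log^* n)}$ amortized time. In particular, for arboricity $\alpha$, an orientation of out-degree at most $2\alpha$ can be maintained in $\Delta^{O(\log^* n)}$ amortized time.
\end{theorem}

\paragraph{Arbitrary Degrees.} For orientations we can remove the degree restriction, at the price of a slightly superconstant out-degree. The function $\gamma$ below grows more slowly than any fixed iterate of the logarithm.

\begin{theorem}\label{thm:general}
There is a function $\gamma(n)=2^{2^{O(\log^* n)}}$ such that, in a fully dynamic graph of arboricity at most $\alpha$, an orientation of out-degree at most $\alpha\gamma(n)$ can be maintained deterministically with at most $\gamma(n)$ amortized flips. A maximal matching can be maintained deterministically in $O(\alpha\gamma(n))$ amortized time.
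\end{theorem}

For comparison, the bound of \cite{HTZ14} for maximal matching is $O(\alpha+\sqrt{\alpha\log n})$. We do not prove a $\log^*$-type upper bound for out-degree $O(\alpha)$ with arbitrary degrees.

\subsection{Our Method in a Nutshell}

The algorithm behind Theorem~\ref{thm:frac} is a fractional version of the one in \cite{BF99}. An overloaded node \emph{fires}: it moves a small part of each incident edge to the other endpoint. The work lies in bounding the number of firings.

Suppose first that the graph does not change, and let $y_v$ be the number of firings of $v$. An edge moves toward the endpoint that fires less often. Thus an edge $\{u,v\}$ contributes roughly $\min(y_u,y_v)$ to the total load seen by all firings. By sparsity, these minima sum to at most $\rho\sum_v y_v$. But every firing sees a load above $\rho+\eps$, so there can be only few firings.

In a dynamic graph, sparsity is available only for one time step at a time. Two neighbors may fire alternately for a long time without ever firing in the same step. We therefore move the firings in time, for the analysis only. The rule for a node looks only at its own firings, and it must send the firings of alternating nodes to common steps.

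To do this, we let the firings flow up a binary tree over the $T$ time steps, with a fixed capacity on each tree edge. They stay where they overflow. If both children of a tree vertex are full, the overflow is large, and alternating nodes agree on it. The remaining overflow lies along paths of the tree. Such a path is a new time axis of length at most $\log T$, so we can recurse. Each of the $\log^* T$ levels multiplies the required capacity by $O(\Delta/\eps)$.

\paragraph{The Lower Bound.} We give every node $s$ time steps, such that the steps of adjacent nodes interlace. We arrange that the union of all forests in the update sequence is far from $k$-colorable. For each $\ell$, read off the color of every node at its own $\ell$-th step. This coloring has many conflicts, and each conflict forces a recoloring. The construction doubles $s$ whenever the time axis grows exponentially, which yields $s=\Omega(2^{\log^* n})$.

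\subsection{Further Related Work}

\paragraph{Origins of the Tools.} Reducing a range $T$ to $\log T$ through common prefixes goes back to Cole and Vishkin \cite{CV86}. Our use of it is close to its use for differentially private interior points \cite{BNS13,BNSV15}. The doubling step in Lemma~\ref{lem:schedules} is adapted from the privacy lower bounds of Bun et al.\ \cite{BNSV15} and Cohen et al.\ \cite{CLNSS23}. The latter obtain a bound of the form $2^{\log^*}$ for private quasi-concave optimization. We turn this step into a graph by random sparsification in the style of Erd\H{o}s \cite{Erd59}. The pivots in Section~\ref{sec:frac} are modeled on those of \cite{GLMPU23}. Viewing an orientation algorithm as an arbitrary sequence of resets is the flipping game of Kaplan and Solomon \cite{KS18}.

\paragraph{Other Dynamic Algorithms.} Nearly optimal fractional orientations can be maintained in polylogarithmic time \cite{SW20,CCH24}. Implicit colorings, which compute a color only when it is queried, avoid the lower bound of \cite{BCK19}; see \cite{HNW20,GG24}. Kaplan, Naori and Sadeh \cite{KNS26} study the number of recolorings for edge coloring of forests. Recent work of Hiken and Wein \cite{HW26} also goes below a logarithmic barrier for dynamic orientations. We have not compared its guarantees with ours in detail, and we do not use it.

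\subsection{Outline}

Section~\ref{sec:frac} turns a fractional orientation into a $3$-coloring by a local rule. Section~\ref{sec:dynamic} maintains the fractional orientation, using a lemma that we prove in Section~\ref{sec:sync}. Section~\ref{sec:coloring} combines these into Theorem~\ref{thm:color}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:general} treats arbitrary degrees.

\section{Preliminaries and Notation}

Logarithms are binary, $[T]=\{1,\dots,T\}$, and $2\le\Delta\le n$. Let $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$. Then $\log^* T$ is the least $j$ with $\tau_j\ge T$. For $Y\colon[T]\to\mathbb{R}_{\ge0}$ and $J\subseteq[T]$ we write $Y(J)=\sum_{t\in J}Y(t)$ and $\|Y\|=Y([T])$.

For $T=2^D$, consider the complete binary tree with leaves $1,\dots,T$. We identify each tree vertex with the interval of leaves below it and call it a \emph{block}. Inner blocks have depths $1,\dots,D$. The extreme elements of a block $B$ are $\first(B)$ and $\last(B)$. For an inner block, $\midp(B)$ is the last element of its left child. If both children of $B$ meet an interval $I$, then $\midp(B)\in I$.

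\begin{observation}\label{obs:sparse}
If $G$ is $\rho$-sparse and $y_v\ge0$ for all nodes $v$, then
\[
\sum_{\{u,v\}\in E(G)}\min(y_u,y_v)\le\rho\sum_v y_v .
\]
\end{observation}
\begin{proof}
Apply sparsity to the set $\{v\mid y_v>\theta\}$ and integrate over $\theta\ge0$.
\end{proof}

We use one distributed result. Given a proper $m$-coloring of a rooted forest, a proper $3$-coloring can be computed deterministically in $O(\log^* m)$ \textsf{LOCAL} rounds, with efficient local computation \cite{CV86,GPS88}.

\section{Fractional Orientations}\label{sec:frac}

\begin{definition}[Fractional Orientation]
A fractional orientation assigns to each edge $\{v,w\}$ two shares $x(v,w),x(w,v)\ge0$ with sum $1$. The \emph{load} of $v$ is $\sum_w x(v,w)$. The \emph{majority orientation} directs each edge away from the endpoint with the larger share, with ties broken by identifiers.
\end{definition}

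\begin{lemma}[Local Rounding]\label{lem:round}
Let $F$ be a forest of maximum degree at most $\Delta$. Suppose we are given a fractional orientation with all loads at most $1.1$, and a $(\Delta^2+1)$-coloring $\psi$ in which nodes at distance $1$ or $2$ have different colors. Then a proper $3$-coloring of $F$ can be computed deterministically in $O(\log^*\Delta)$ \textsf{LOCAL} rounds.
\end{lemma}
\begin{proof}
The majority orientation has out-degree at most $2$. Call a node a \emph{pivot} if its out-degree is $2$. Call it \emph{free} if it is neither a pivot nor adjacent to one.

If $u$ is a pivot and $u\to v$, then $x(u,v)\le0.6$, so $x(v,u)\ge0.4$. If $v$ were a pivot too, its load would be at least $1.4$. Hence the pivots are independent. Deleting them leaves a rooted forest $R$, in which the parent of a node is its out-neighbor.

We claim that if $v\to w\to z$ is a path in $R$, then $v$ or $w$ is free. Otherwise both have an incoming edge from a pivot. Then $x(v,w)\le1.1-0.4=0.7$, and the load of $w$ is at least $0.3+0.4+0.5>1.1$, a contradiction.

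For a free node $v$, let $\pi(v)$ be its nearest free proper ancestor in $R$, provided that this ancestor is within distance $2$. The map $\pi$ defines a rooted forest on the free nodes, and $\psi$ colors it properly. Compute a proper $3$-coloring $\psi'$ of this forest. \emph{Mark} $v$ if $\pi(v)$ and $\pi(\pi(v))$ exist and
\[
\psi'(v)<\psi'(\pi(v))>\psi'(\pi(\pi(v))).
\]
The nodes $v$ and $\pi(v)$ cannot both be marked. Hence the pivots and the marked nodes together form an independent set $W$ of $F$.

Consider a directed path of $13$ nodes in $R$. By the claim, its first $12$ nodes contain six free nodes that are consecutive under $\pi$. Among six values from $\{1,2,3\}$ with distinct consecutive entries, some interior entry exceeds both its neighbors. Thus the path contains a marked node.

It follows that every component of $F-W$ is a rooted tree of constant depth. Give color $3$ to $W$, and color all other nodes by the parity of their depth in their component.
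\end{proof}

\section{Dynamic Fractional Orientations}\label{sec:dynamic}

\paragraph{The Algorithm.} Let $q=\lceil2\Delta/\eps\rceil$. All shares are multiples of $1/q$. A new edge is given entirely to one of its endpoints. After each update, we repeat the following step while some node has load above $\rho+\eps$.
\begin{quote}
Choose such a node $v$ and \emph{fire} it: for each neighbor $w$ with $x(v,w)>0$, decrease $x(v,w)$ by $1/q$ and increase $x(w,v)$ by $1/q$.
\end{quote}
We store the loads and a list of overloaded nodes. Each update and each firing then takes $O(\Delta)$ time.

For the analysis, we measure how strongly the firings of two nodes are interleaved.

\begin{definition}[Cost]
For $Y,Y'\colon[T]\to\mathbb{R}_{\ge0}$ and an interval $I\subseteq[T]$, let
\[
\cost(Y,Y';I)=\min_{\mathcal J}\sum_{J\in\mathcal J}\bigl(1+\min(Y(J),Y'(J))\bigr),
\]
where $\mathcal J$ ranges over the partitions of $I$ into intervals.
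\end{definition}

The next lemma is the core of the upper bound. The function $Z$ describes the moved firings, and $E$ is a small budget for errors.

\begin{lemma}[Synchronization]\label{lem:sync}
Let $0<\delta\le1$ and $K=(66/\delta)^{\log^* T}$. One can assign to each $Y\colon[T]\to\mathbb{R}_{\ge0}$ two functions $Z,E\colon[T]\to\mathbb{R}_{\ge0}$ such that the following holds.
\begin{enumerate}
\item[(a)] $\|Z\|\le\|Y\|$, and $Z(t)\ge Y(t)-K$ for all $t$.
\item[(b)] $\|E\|\le\delta\|Y\|$.
\item[(c)] If $(Z,E)$ is assigned to $Y$ and $(Z',E')$ to $Y'$, then every interval $I$ satisfies
\[
\cost(Y,Y';I)\le4K+E(I)+E'(I)+\sum_{t\in I}\min(Z(t),Z'(t)).
\]
\end{enumerate}
\end{lemma}

When $v$ fires, we say that each incident edge $\{v,w\}$ \emph{pays} the value of $x(v,w)$ just before the firing. The following is the usual potential argument for gradient descent.

\begin{lemma}\label{lem:pay}
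Suppose that $u$ fires $n_u$ times and $v$ fires $n_v$ times during a period throughout which the edge $\{u,v\}$ is present. In this period the edge pays at most
\[
\min(n_u,n_v)+\frac q2+\frac{n_u+n_v}{2q}.
\]
\end{lemma}
\begin{proof}
Assume $n_u\le n_v$. Let $y=x(v,u)$, and use the potential $qy^2/2\in[0,q/2]$. If $v$ fires with $y>0$, the edge pays $y$ and the potential changes by $-y+1/(2q)$. If $u$ fires with $y<1$, the edge pays $1-y$ and the potential changes by $y+1/(2q)$. In the remaining cases both the payment and the change are zero.

Thus payment plus change is at most $1/(2q)$ when $v$ fires, and at most $1+1/(2q)$ when $u$ fires. Summing proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
Consider any finite prefix of the execution, and divide it into epochs of $T=n^2$ updates. Fix an epoch. Let $G_t$ be the graph after its $t$-th update, and let $qY_v(t)$ be the number of firings of $v$ that follow this update and precede the next. Let $N=q\sum_v\|Y_v\|$ be the number of firings in the epoch.

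A \emph{lifetime} is an edge together with a maximal interval of steps of the epoch in which it is present. Let $M$ be the number of lifetimes. Every firing collects payments of more than $\rho+\eps$. Apply Lemma~\ref{lem:pay} to each interval in an optimal partition of each lifetime. Since a firing involves at most $\Delta$ edges,
\[
(\rho+\eps)N\le\frac{\Delta N}{2q}+q\sum_{(\{u,v\},I)}\cost(Y_u,Y_v;I).
\]
Apply Lemma~\ref{lem:sync} with $\delta=\eps/(4\Delta)$ to obtain $(Z_v,E_v)$ from $Y_v$. By (c), the sum over lifetimes is at most
\[
4KM+\sum_t\sum_{\{u,v\}\in E(G_t)}\bigl(E_u(t)+E_v(t)+\min(Z_u(t),Z_v(t))\bigr).
\]
By the degree bound, Observation~\ref{obs:sparse}, (a) and (b), this is at most $4KM+(\Delta\delta+\rho)N/q$. We obtain $(\rho+\eps)N\le(\rho+\eps/2)N+4qKM$, that is,
\[
N\le8qKM/\eps .
\]

The first epoch starts with no edges. The edges present at the start of a later epoch can be charged to the $n^2$ updates of the preceding one. So the total number of lifetimes is at most twice the number of updates. Since $\log^*(n^2)\le\log^* n+1$, there are $(\Delta/\eps)^{O(\log^* n)}$ firings per update. This holds for every finite prefix, so the algorithm also terminates after each update.

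For the last statement, take $\rho=\alpha$ and $\eps=1/4$. The majority orientation has out-degree at most $\lfloor2\alpha+1/2\rfloor=2\alpha$, and a firing flips at most $\Delta$ of its edges.
\end{proof}

\section{Synchronization}\label{sec:sync}

This section proves Lemma~\ref{lem:sync}. By padding with zeros we may assume that $T=\tau_j$, and we use induction on $j$. For $T=1$, take $Z=Y$ and $E=0$. Now let $T=2^D$, and assume the lemma for $D$ with constant $K_0\ge1$. Then $K=66K_0/\delta$.

\subsection{The Construction}

For a block $B$ let $\varphi(B)=\min(Y(B),K)$. Call $B$ \emph{heavy} if $Y(B)\ge K$, and \emph{light} otherwise. The \emph{overflow} of an inner block $B$ with children $B_0,B_1$ is
\[
z(B)=\varphi(B_0)+\varphi(B_1)-\varphi(B)\ge0 .
\]
The overflows telescope, so
\begin{equation}\label{eq:tele}
\sum_B z(B)\le\sum_t\varphi(\{t\})\le\|Y\| .
\end{equation}
An inner block is \emph{branching} if both children are heavy, and then $z(B)=K$. It is \emph{unary} if exactly one child is heavy, and then $z(B)$ is the $Y$-value of the light child. The unary blocks form disjoint downward paths.

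For a unary block $B$ with heavy child $H$, let
\[
\pos_{\rm right}(B)=\last(H),\qquad\pos_{\rm left}(B)=\first(H)-1 .
\]
If the light child is on side $\sigma$, then $\pos_\sigma(B)=\midp(B)$.

We define $Z$ and $E$ as the sums of the following \emph{contributions}.
\begin{enumerate}
\item Each leaf $\{t\}$ contributes $Y(t)-\varphi(\{t\})$ to $Z$ at position $t$.
\item Each inner block $B$ that is not unary contributes $z(B)$ to $Z$ at $\midp(B)$.
\item Each branching block $B$ contributes $22K_0$ to $E$ at each of $\first(B)$, $\midp(B)$ and $\last(B)$.
\item Let $Q$ be a maximal path of unary blocks and $\sigma\in\{\text{left},\text{right}\}$. Define $Y_{Q,\sigma}\colon[D]\to\mathbb{R}_{\ge0}$ by $Y_{Q,\sigma}(\depth(B))=z(B)$ for those $B\in Q$ whose light child is on side $\sigma$, and by zero elsewhere. Induction gives $(Z_{Q,\sigma},E_{Q,\sigma})$. Every $B\in Q$ contributes $Z_{Q,\sigma}(\depth(B))$ to $Z$ and $E_{Q,\sigma}(\depth(B))$ to $E$, both at $\pos_\sigma(B)$. Contributions at position $0$ are dropped.
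\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:sync} (a) and (b)]
By induction, rules 2 and 4 add at most $\sum_B z(B)$ to $Z$. Together with rule 1 and \eqref{eq:tele}, this gives $\|Z\|\le\|Y\|$. Rule 1 alone gives $Z(t)\ge Y(t)-K$.

A branching block $B$ adds $66K_0=\delta z(B)$ to $E$. By induction, rule 4 adds at most $\delta$ times the total overflow of the unary blocks. Now \eqref{eq:tele} gives (b).
\end{proof}

\begin{observation}\label{obs:mid}
Every inner block $B$ makes a contribution of at least $z(B)-K_0$ to $Z$ at $\midp(B)$.
\end{observation}
\begin{proof}
If $B$ is not unary, this is rule 2. Otherwise, apply (a) to $Y_{Q,\sigma}$, where $\sigma$ is the side of the light child.
\end{proof}

\subsection{Bounding the Cost}

\begin{proof}[Proof of Lemma~\ref{lem:sync} (c)]
We use primes for the objects defined from $Y'$, and we write $\cost(J)$ for $\cost(Y,Y';J)$. The cost of an interval is at most the total cost of the parts of any partition of it into intervals.

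Let $B^*$ be the smallest block containing $I$. If $B^*$ is light for $Y$ or for $Y'$, then $\cost(I)\le1+K$ and we are done. Otherwise, let $\cS$ be the set of blocks $B\subseteq B^*$ that meet $I$ and are heavy for both functions. It is a tree with root $B^*$. Let $c(B)$ be the number of children of $B$ in $\cS$.

A \emph{piece} of $B\in\cS$ is a child of $B$ that meets $I$ and is not in $\cS$. The pieces, intersected with $I$, and the singletons in $\cS$ partition $I$. A piece $P$ is light for at least one of the two functions. Therefore
\begin{equation}\label{eq:piece}
\cost(P\cap I)\le1+\min(\varphi(P),\varphi'(P))\le1+K .
\end{equation}

We pay for these parts with \emph{credits}. A credit is the minimum of a contribution to $Z$ and a contribution to $Z'$ at the same position of $I$. We use every contribution at most once, so the credits sum to at most $\sum_{t\in I}\min(Z(t),Z'(t))$.

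\emph{Counting blocks.} Let $\beta$ be the number of blocks in $\cS$ that are branching for $Y$ or for $Y'$. Consider such a block $B$. If $B=B^*$, then $\midp(B)\in I$. Otherwise $I$ meets $B$ without being contained in it, so $I$ contains $\first(B)$ or $\last(B)$. Hence rule 3 adds at least $22K_0\beta$ to $E(I)+E'(I)$.

Call $B\in\cS$ \emph{ordinary} if it is unary for both functions and $c(B)=1$. Call it \emph{special} otherwise. A special block with $c(B)\ge1$ is branching for one of the functions. The number of blocks with $c(B)=0$ exceeds the number with $c(B)=2$ by one. So there are at most $2\beta+1$ special blocks. Each maximal path of ordinary blocks ends directly above its own special block, so there are at most $2\beta+1$ such paths.

\emph{Special blocks.} We give each special block $B$ a credit $\kappa(B)$. If $B$ is a singleton, we use its contributions under rule 1. If both children of $B$ meet $I$, we use Observation~\ref{obs:mid} and get $\kappa(B)\ge\min(z(B),z'(B))-K_0$. In all other cases $\kappa(B)=0$.

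We claim that the cost of the pieces of $B$ inside $I$, or of $B$ itself if it is a singleton, is at most
\begin{equation}\label{eq:special}
\kappa(B)+2+K_0+K(1-c(B)).
\end{equation}
\begin{itemize}
\item If $B$ is a singleton, its cost is $1+K+\kappa(B)$.
\item If $c(B)=2$, there are no pieces, and $\kappa(B)\ge K-K_0$.
\item If $c(B)=1$, there is at most one piece $P$. If it exists, then $z(B)=\varphi(P)$ and $z'(B)=\varphi'(P)$, and \eqref{eq:piece} applies.
\item Suppose that $B$ is inner and $c(B)=0$. One piece costs at most $1+K$. Two pieces $B_0,B_1$ cost at most
\[
2+\min\bigl(\varphi(B_0)+\varphi(B_1),\,\varphi'(B_0)+\varphi'(B_1)\bigr)=2+K+\min(z(B),z'(B)).
\]
\end{itemize}
This proves \eqref{eq:special}. The values $1-c(B)$ sum to $1$ over the tree $\cS$, and they vanish on ordinary blocks. So the last terms in \eqref{eq:special} sum to $K$.

\emph{Ordinary blocks.} At most two pieces are not contained in $I$. By \eqref{eq:piece} they cost at most $2+2K$ together.

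Fix a maximal path of ordinary blocks and a side $\sigma$. Consider the blocks on this path that have a piece on side $\sigma$ which is contained in $I$. If there are any, let $\Pi$ be the subpath from the highest to the lowest of them. The union $J$ of these pieces is an interval.

For every $B\in\Pi$ we have $\pos_\sigma(B)\in I$. Indeed, the heavy child of $B$ meets $I$, and the piece of the highest block of $\Pi$ lies in $I$ on side $\sigma$ of this child. The position is the same for $Y$ and $Y'$, because the heavy child is the same.

The path $\Pi$ lies in a single maximal unary path $Q$ of $Y$ and in a single maximal unary path $Q'$ of $Y'$. Let $I_\Pi\subseteq[D]$ be its interval of depths. On $I_\Pi$, the functions $Y_{Q,\sigma}$ and $Y'_{Q',\sigma}$ record exactly the values of the pieces that form $J$. These pieces are ordered monotonically by depth. Hence a partition of $I_\Pi$ into intervals induces a partition of $J$ into intervals, and
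\[
\cost(J)\le\cost(Y_{Q,\sigma},Y'_{Q',\sigma};I_\Pi).
\]
By induction, this is at most $4K_0$, plus the side-$\sigma$ contributions of $\Pi$ to $E$ and $E'$, plus the credits from its side-$\sigma$ contributions to $Z$ and $Z'$. All these contributions lie in $I$ and are used nowhere else.

\emph{Summing up.} Apart from the credits and the rule 4 contributions to $E(I)+E'(I)$, we have paid at most
\[
(2\beta+1)(2+K_0+8K_0)+3K+2\;\le\;22K_0\beta+11K_0+3K+2\;\le\;22K_0\beta+4K .
\]
Rule 3 covers the term $22K_0\beta$, which proves (c).
\end{proof}

\section{Coloring}\label{sec:coloring}

\begin{proof}[Proof of Theorem~\ref{thm:color}]
Maintain a fractional orientation by Theorem~\ref{thm:frac}, with $\rho=1$ and $\eps=0.1$. Also maintain the coloring $\psi$ required by Lemma~\ref{lem:round}. When $\{u,v\}$ is inserted, every new pair of nodes at distance at most $2$ contains $u$ or $v$. It therefore suffices to recolor $u$ and $v$ greedily.

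The output is the coloring of Lemma~\ref{lem:round}. The color of a node is a function of the edges, shares and $\psi$-colors within distance $r=O(\log^*\Delta)$. Once all firings after an update are done, we recompute the color of every node within distance $r+1$ of an endpoint of the updated edge or of a node that fired. This takes $\Delta^{O(r)}$ time per update and per firing. There are $\Delta^{O(\log^* n)}$ amortized firings, and $\Delta\le n$, so the theorem follows.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

Fix $k\ge2$, and define the integer constants $d,\Delta,b$ by
\[
p=\binom{k+1}{2}^{-1},\qquad d=\frac{32k}{p^2},\qquad\Delta=\frac{128d}{p},\qquad b=8d(k+1).
\]
In this section, asymptotic notation hides dependence on $k$.

\subsection{Schedules}

A \emph{schedule} of length $s$ is a nondecreasing tuple $u=(u_1,\dots,u_s)$ over $[T]$. Its \emph{span} is $[u_1,u_s]$. Two schedules $u,v$ \emph{interlace} if $u_\ell\le v_{\ell+1}$ and $v_\ell\le u_{\ell+1}$ for all $\ell<s$. A real function on schedules is \emph{supported at $t$} if it vanishes on all schedules whose span misses $t$. For a random variable $X$, we write $\|X\|_2=\Ex[X^2]^{1/2}$.

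\begin{lemma}\label{lem:schedules}
For every $h\ge0$ there are an integer $T$, a finite uniform probability space $\Gamma$, and random schedules $U^1,\dots,U^{k+1}$ of length $2^h$ over $[T]$, defined on $\Gamma$, with the following properties.
\begin{enumerate}
\item[(i)] Any two of the schedules always interlace.
\item[(ii)] For $i\ne j$, every $t\in[T]$, and all $f,g$ supported at $t$,
\[
\bigl|\Ex[f(U^i)g(U^j)]\bigr|\le\tfrac2b\,\|f(U^i)\|_2\,\|g(U^j)\|_2 .
\]
\item[(iii)] $\log^*(T|\Gamma|)\le h+O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $h$ and prove (ii) with the constant $\eta_h=(2/b)(1-2^{-h})$. For $h=0$, let $T=k+1$, let $\Gamma$ be a single point, and let $U^i=(i)$. The spans are disjoint, so (ii) holds with $\eta_0=0$.

Suppose that the schedules for $h-1$ have length $s$ and lie in $[D]$. Let $a=b^24^h$. The new time axis is $[a]^D$ in lexicographic order. Draw $\omega\in[a]^D$ uniformly and independently of the old schedules. Let $L(y)$ and $R(y)$ be the first and the last string that agree with $\omega$ in the first $y$ symbols. Replace each schedule $u$ by
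\[
u^\omega=\bigl(L(u_1),\dots,L(u_s),R(u_s),\dots,R(u_1)\bigr).
\]
The map $L$ is nondecreasing, $R$ is nonincreasing, and $L(y)\le\omega\le R(y')$ for all $y,y'$. Hence (i) is preserved.

For (ii), fix $t\in[a]^D$, and let $\lambda$ be the length of the longest common prefix of $t$ and $\omega$. The span of $u^\omega$ contains $t$ exactly if $\lambda\ge u_1$. Let $U$ and $V$ be the old schedules with indices $i$ and $j$, and put $F=f(U^\omega)$ and $G=g(V^\omega)$. Write $F=F_0+F_1$, where $F_1=F\cdot\mathbf 1[\lambda>U_s]$. Split $G$ in the same way, using $V_s$.

For fixed $\omega$, the variables $F_0$ and $G_0$ are functions of $U$ and of $V$ that are supported at $\lambda$. They vanish if $\lambda=0$. The induction hypothesis and the Cauchy--Schwarz inequality give
\[
|\Ex[F_0G_0]|\le\eta_{h-1}\|F\|_2\|G\|_2 .
\]
The schedule $U^\omega$ depends only on $U$ and on the first $U_s$ symbols of $\omega$. The event $\lambda>U_s$ requires that the next symbol exists and agrees with $t$. Thus $\|F_1\|_2\le\|F\|_2/\sqrt a$, and likewise for $G_1$. Since $FG=F_0G_0+F_1G+F_0G_1$, property (ii) holds with $\eta_{h-1}+2/\sqrt a=\eta_h$.

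For (iii), let $T_h$ be the length of the time axis. Since $T_{h-1}\ge h$, we have $\log T_h\le cT_{h-1}^2$ for $c=2+2\log b$. The numbers $S_h=6cT_h^3$ therefore satisfy $\log S_h\le S_{h-1}$. This gives $\log^* T_h\le h+O(1)$. Finally, $|\Gamma|=T_1\cdots T_h\le T_h^{\,h}$.
\end{proof}

\subsection{The Forests}

Suppose that every node of a graph $H$ has a schedule. The \emph{slice} $H_t$ consists of the edges for which the spans of both endpoints contain $t$.

\begin{lemma}\label{lem:graph}
For every $h\ge2$ there is a simple graph $H$ on $N$ nodes, with $\log^* N\le h+O(1)$, and an assignment of schedules of length $2^h$ to its nodes such that the following holds for $M=dN$.
\begin{enumerate}
\item $H$ has maximum degree at most $\Delta$, and between $3M/4$ and $M$ edges.
\item Adjacent nodes have interlacing schedules.
\item Every slice is a forest.
\item Every map $V(H)\to[k]$ has at least $pM/4$ monochromatic edges.
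\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:schedules}. The node set is $[k+1]\times\Gamma\times[T]$. Node $(i,\xi,y)$ has \emph{class} $i$ and schedule $U^i(\xi)$.

We sample $M$ edges independently. For each, choose two distinct classes $i,j$ and a point $\xi\in\Gamma$ uniformly. Join a uniform node of class $i$ with schedule $U^i(\xi)$ to an independent uniform node of class $j$ with schedule $U^j(\xi)$. Each endpoint is uniform in its class, and property 2 holds.

\emph{Colorings.} Fix a map to $[k]$. If we draw $\xi$ and then one node from every class as above, two of the $k+1$ nodes have the same color. So a sampled edge is monochromatic with probability at least $p$. By Hoeffding's inequality, the probability that some map has fewer than $pM/2$ monochromatic edges is at most
\[
k^Ne^{-p^2M/2}=k^Ne^{-16kN}<1/4 .
\]

\emph{Degrees.} Given one sampled edge, each of its endpoints lies in at most $2d$ other edges in expectation. So the edge has an endpoint of degree above $\Delta$ with probability at most $4d/\Delta=p/32$. With probability at least $3/4$, there are at most $pM/8$ such edges.

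\emph{Cycles.} Fix $t$. If the spans of $u$ and $v$ both contain $t$, let $A(u,v)$ be the expected number of sampled edges between $u$ and $v$. Otherwise let $A(u,v)=0$.

Let $y$ be a vector on the nodes, of Euclidean norm $1$. For a schedule whose span contains $t$, let $f_i$ be the average of $y$ over the nodes of class $i$ with that schedule. On all other schedules let $f_i$ be zero. By Jensen's inequality, $\|f_i(U^i)\|_2^2\le(k+1)/N$. Property (ii) gives
\[
|y^{\mathsf T}Ay|=2M\,\bigl|\Ex_{i,j}\Ex[f_i(U^i)f_j(U^j)]\bigr|\le2M\cdot\frac2b\cdot\frac{k+1}{N}=\frac12 .
\]
So all eigenvalues of the symmetric matrix $A$ have absolute value at most $1/2$. Nodes with the same $(i,\xi)$ have equal rows, so $A$ has rank at most $N/T$.

We count two parallel edges as a cycle. The expected number of cycles in slice $t$ is at most
\[
\sum_{\ell\ge2}\operatorname{tr}(A^\ell)\le\frac NT\sum_{\ell\ge2}2^{-\ell}\le\frac NT .
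\]
Over all slices, the expected number is at most $N\le pM/32$. With probability at least $3/4$, the number is at most $pM/8$.

Fix an outcome in which all three bounds hold. Delete all edges at nodes of degree above $\Delta$, and one edge from every cycle of every slice. This deletes at most $pM/4$ edges. Interlacing schedules of length at least $4$ have intersecting spans, so no parallel edges remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $h=\log^* n-O(1)$ such that Lemma~\ref{lem:graph} gives $N\le n$, and add isolated nodes. Let $s=2^h$.

The update sequence goes from the empty forest through $H_1,\dots,H_T$ back to the empty forest. Between consecutive slices we perform the deletions first, so all intermediate graphs are forests. Each edge belongs to an interval of slices, so there are at most $2M$ updates. We write $u_\ell$ for the $\ell$-th entry of the schedule of node $u$. For an edge $\{u,v\}$ of $H$ and $1<\ell<s$, interlacing gives $v_\ell\in[u_{\ell-1},u_{\ell+1}]$. In particular, the edge belongs to all slices between $u_\ell$ and $v_\ell$, inclusive.

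\emph{Colorings.} Let $\chi_t$ be the coloring used for $H_t$. Fix an even $\ell$ with $1<\ell<s$. The map $u\mapsto\chi_{u_\ell}(u)$ has at least $pM/4$ monochromatic edges in $H$. For each such edge $\{u,v\}$,
\[
\chi_{v_\ell}(u)\ne\chi_{v_\ell}(v)=\chi_{u_\ell}(u).
\]
Hence $u$ is recolored between slice $u_{\ell-1}$ and slice $u_{\ell+1}$. This happens for at least $pM/(4\Delta)$ nodes $u$. Different even values of $\ell$ give different recolorings. In total there are at least $(s/2-1)pM/(4\Delta)=\Omega(sM)$ recolorings.

\emph{Orientations.} Fix $1<\ell<s$. If an edge $\{u,v\}$ is not flipped between slices $u_\ell$ and $v_\ell$, then it leaves $u$ in slice $u_\ell$, or it leaves $v$ in slice $v_\ell$. There are at most $kN\le M/4$ such edges, so at least $M/2$ edges are flipped. By interlacing, different values of $\ell$ give different flips. In total there are at least $(s-2)M/2$ flips.

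In both cases the average per update is $\Omega(s)=\Omega(2^{\log^* n})$.
\end{proof}

\section{Orientations and Matching with Arbitrary Degrees}\label{sec:general}

In Section~\ref{sec:dynamic}, every incident edge uses the error budget $E_v$. This is too expensive for large degrees. We replace Lemma~\ref{lem:sync} by a statement that loses a superconstant factor but has no error term. A sequence \emph{alternates} between two sets if its terms lie in the one and the other set in turn.

\begin{lemma}\label{lem:picks}
For every $T$ there are integers $f,g\le2^{2^{O(\log^* T+1)}}$ and a map $P$ from subsets of $[T]$ to subsets of $[T]$, with $|P(A)|\le g|A|$, such that the following holds. If $t_1<\dots<t_f$ alternates between $A$ and $A'$, then $P(A)\cap P(A')$ meets $[t_1,t_f]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Lemma~\ref{lem:picks} with $T=2n^2$, and let $r=2\alpha fg$. We run the algorithm of \cite{BF99}. It orients new edges arbitrarily. While some node has out-degree above $r$, it \emph{resets} this node by flipping all its outgoing edges.

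Regard every update and every reset as one step, and divide any finite prefix of the execution into epochs of $T$ steps. Consider an epoch with $N$ resets, $\Phi$ flips and $M$ lifetimes. Let $A_v$ be the set of steps at which $v$ is reset.

The flips of an edge $\{u,v\}$ within one lifetime alternate between $A_u$ and $A_v$. If there are $m$ of them, the lifetime contains at least $\lfloor m/f\rfloor$ steps of $P(A_u)\cap P(A_v)$. At any step $t$, the nodes $v$ with $t\in P(A_v)$ span at most $\alpha$ edges per node. Therefore
\[
\Phi\le f\Bigl(M+\alpha\sum_v|P(A_v)|\Bigr)\le fM+rN/2 .
\]
Since $\Phi\ge rN$, we get $\Phi\le2fM$ and $N\le M$.

An epoch with $u$ updates has $M\le n^2/2+u$. If the epoch is complete, then $2n^2=N+u\le n^2/2+2u$, so $u\ge n^2/2$. Hence the resets terminate after each update. Moreover, the edges present at the start of an epoch can be charged to the updates of the preceding one. So there are at most $4f$ amortized flips, and $\gamma(n)=4fg$ suffices.

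For maximal matching we use the reduction of Neiman and Solomon \cite{NS16}. Every node stores a list of its unmatched in-neighbors. A node that loses its partner consults this list and scans its out-neighbors. A node whose status changes informs its out-neighbors. This takes $O(r)$ time per update and $O(1)$ time per flip.
\end{proof}

\subsection{Covering a Tree by Chains}

A \emph{chain} is a set of nested blocks. A sequence $B_1\subsetneq B_2\subsetneq\cdots$ of blocks is \emph{ascending}. Its $i$-th \emph{segment} consists of the blocks $B$ with $B_i\subseteq B\subsetneq B_{i+1}$.

\begin{lemma}\label{lem:chains}
There is an absolute constant $c$ with the following property. Every set $X$ of inner blocks has a family $\mathcal C(X)$ of chains in $X$, of total size at most $7|X|$, such that for all $m\ge1$ and every ascending sequence in $X$ of length at least $cm^2(\log^* T+1)$, some chain of the family meets at least $m$ segments.
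\end{lemma}
\begin{proof}
The \emph{rank} of $B\in X$ is $\lfloor\log|\{B'\in X\mid B'\subseteq B\}|\rfloor\le\log T$. An inclusion-maximal block of rank $y$ is a \emph{top}. Its \emph{group} is the set of blocks of rank $y$ that it contains. A block of rank $y$ cannot contain two disjoint blocks of rank $y$, so every group is a chain. The tops of rank $y$ are disjoint, so there are at most $|X|/2^y$ of them.

The family contains all groups. For each top $B$ of rank $y$, it also contains the chain of all tops that contain $B$ and have rank at most $y+2^{y/2}$. The total size is at most
\[
|X|+|X|\sum_{y\ge0}\frac{1+2^{y/2}}{2^y}\le7|X| .
\]

Consider an ascending sequence of the stated length. If $m+1$ of its terms have the same rank, their group meets $m$ segments. Otherwise it has distinct ranks $y_1<\dots<y_\nu$ with $\nu\ge cm(\log^* T+1)$. For $i<\nu$, the top of the terms of rank $y_i$ lies in the segment that starts at the last such term.

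If $y_{i+m}\le y_i+2^{y_i/2}$ for some $i\le\nu-m$, then the chain of tops that starts at rank $y_i$ meets $m$ segments. Such an $i$ exists if $c$ is large enough, because iterating $y\mapsto y+2^{y/2}$ from $0$ exceeds $\log T$ after $O(\log^* T+1)$ steps.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:picks}}

Again we may assume $T=\tau_j$ and use induction on $j$. For $T=1$, take $f=2$, $g=1$ and the identity map. Let $T=2^D$, and let $P_0,f_0,g_0$ be given for $D$.

For $A\subseteq[T]$, let $X(A)$ be the set of inner blocks both of whose children meet $A$. Then $|X(A)|\le|A|$. We put two kinds of points into $P(A)$.
\begin{enumerate}
\item For each $B\in X(A)$, include $\midp(B)$.
\item For each chain $C\in\mathcal C(X(A))$, apply $P_0$ to the set of depths of $C$. For every block $B$ that has one of the resulting depths and contains the smallest block of $C$, include $\first(B)$ and $\last(B)$.
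\end{enumerate}
Thus $g=1+14g_0$ suffices.

Let $t_1<\dots<t_f$ alternate between $A$ and $A'$. Let $B_i$ be the smallest block containing $t_i$ and $t_{i+1}$. The point $t_{i+1}$ lies in the right child of $B_i$ and in the left child of $B_{i+1}$. So these two blocks are distinct and nested. The larger one is the smallest block containing $t_i$ and $t_{i+2}$. It therefore lies in $X(A)$ or in $X(A')$, according to the parity of $i$.

If some $B_i$ contains both $B_{i-1}$ and $B_{i+1}$, then $B_i\in X(A)\cap X(A')$, and $\midp(B_i)$ is the required point. Otherwise the sequence of blocks first shrinks and then grows. One of these two parts has at least $(f-1)/2$ terms. Suppose that it is the growing part $B_a\subsetneq\dots\subsetneq B_e$. The other case is symmetric, with $\first$ in place of $\last$. Then $B_{a+1},\dots,B_{e-1}$ alternates between $X(A)$ and $X(A')$.

Apply Lemma~\ref{lem:chains} to every other term of this sequence, namely to those from $X(A)$. We obtain a chain $C\in\mathcal C(X(A))$ that meets many segments. Each segment contains a term from $X(A')$. Hence, if $C$ meets $2m$ segments, we can take a block of $C$ and a block of $X(A')$ from them in turn. This gives an ascending sequence of length at least $m$ that alternates between $C$ and $X(A')$. A second application replaces $X(A')$ by a chain $C'\in\mathcal C(X(A'))$.

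For a suitable $f=O(f_0^4(j+1)^3)$, we thus find an ascending sequence of length $f_0+2$ that alternates between $C$ and $C'$ and lies between $B_{a+1}$ and $B_{e-1}$. Apply the induction hypothesis to the depths of its $f_0$ largest terms. This yields a block $B$ with $B_{a+1}\subseteq B\subseteq B_{e-1}$ whose depth is selected by $P_0$ for both chains. The block $B$ contains the two smallest terms of the sequence, and hence the smallest blocks of both $C$ and $C'$. So $\last(B)\in P(A)\cap P(A')$.

The block $B$ contains $t_a$. It does not contain $t_{e+1}$, since $t_e\in B_{e-1}\subsetneq B_e$. Therefore $\last(B)\in[t_1,t_f]$. Finally, the two recurrences give $\log f=O(4^j)$ and $\log g=O(j)$. \qed

\end{document}
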